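\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ch}{\mathcal{K}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\mainmatter

\title{The Cost of Each Nonzero Coupling in Separable Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Each Nonzero Coupling}
\institute{}
\maketitle

\begin{abstract}
We study strongly convex-concave saddle point problems that are separable on both sides, and ask how often each individual block $K_e$ of the coupling matrix has to be multiplied. Let $r_e$ bound its norm, and let $R_e$ be the \emph{smaller} of the Euclidean norms of $r$ along its row and along its column. We give a single-loop method that reaches relative duality gap $\eps$ with $O((1+N_e)\log(1/\eps))$ products with each $K_e$, whenever $\sum_e r_e^2(1/N_e-1/R_e)_+^2\le 1$ along every row and every column. Conversely, the rates of \emph{every} randomized algorithm satisfy these inequalities up to constants, with $R_e$ replaced by a network flow quantity. The two bounds match up to absolute constants for all product profiles $r_{ji}=a_jb_i$, and for every profile once one suitable row and column are appended. As an application, smooth empirical risk minimization with a separable regularizer, $m$ nonzeros and average condition number $\bar\kappa$ can be solved in time $O((m+m^{3/4}\sqrt{\bar\kappa})\log(1/\eps))$ for every sparsity pattern. The known bounds for primal, dual and entrywise coordinate methods can all be as large as $m\sqrt{\bar\kappa}$.
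\end{abstract}

\section{Introduction}
A bilinear saddle point problem with separable structure on both sides has the form
\begin{equation}
\min_{x}\max_{y}\Big\{L(x,y)=\sum_{j=1}^d g_j(x_j)+\sum_{j=1}^d\sum_{i=1}^n\ip{x_j}{K_{ji}y_i}-\sum_{i=1}^n f_i(y_i)\Big\}, \label{eq:main}
\end{equation}
where the blocks $x_j$ and $y_i$ lie in Euclidean spaces of any dimension. The functions $g_j$ and $f_i$ are closed, proper and strongly convex, with moduli $\lambda_j$ and $\gamma_i$. They may be nonsmooth and may encode constraints. The case $d=1$ allows a non-separable primal function.

The main example in machine learning is regularized empirical risk minimization (ERM),
\begin{equation}
\min_{x\in\R^d}\ \frac1n\sum_{i=1}^n\phi_i(a_i^Tx)+\sum_{j=1}^d g_j(x_j), \label{eq:erm}
\end{equation}
with convex $(1/\gamma)$-smooth losses and a $\lambda$-strongly convex regularizer such as the elastic net. It is problem (\ref{eq:main}) with $K=[a_1,\dots,a_n]/n$ and $f_i=\phi_i^*/n$. Here the $K_{ji}$ are numbers. They become matrices when the data are partitioned into groups of samples and groups of features \cite{dscovr}.

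The batch method of Chambolle and Pock \cite{cp} uses all of $K$ at a frequency set by $\|K\|_2$. Under uniform sampling, the SPDC method of Zhang and Xiao \cite{spdc} replaces this by the largest norm of a sample. Zhu and Storkey \cite{adaspdc} argued that one constant is too crude for unnormalized data. Their method AdaSPDC gives each dual block a step size determined by its own \emph{coupling strength}. Rates that depend on the individual strengths have been proved with importance sampling \cite{spdc,nuacdm,spdhg}, either over the samples or over the features, and the better side depends on the data \cite{faceoff}. Other methods sample both sides \cite{dspdc,dspdhg}, single blocks $K_{ji}$ \cite{dscovr}, or single entries \cite{cjst}. For general smooth couplings, partial gradients are counted block by block in \cite{multiblock}. Lower bounds are known for products with the whole matrix \cite{zhz,dem,shamir} and for finite sums \cite{lanzhou,ws}.

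These works leave open the question behind AdaSPDC in its finest form. \emph{Given the strength of every coupling $K_{ji}$, how often must each one be used?} We obtain three results.
\begin{itemize}
\item A multirate primal-dual coordinate method (MPDC) attains every vector of rates that satisfies one convex inequality per row and per column (Theorem~\ref{th:upper}). In particular, each coupling needs to pay only for the \emph{weaker} of its row and its column.
\item A lower bound of the same shape holds for every sparsity pattern, all strengths and all randomized algorithms (Theorem~\ref{th:lower}). For broad classes of profiles, the two bounds determine the whole set of attainable rates up to absolute constants (Theorem~\ref{th:match}).
\item For scalar entries, the maximum number of nonzeros per row or column in known running times can be replaced by the arboricity of the sparsity pattern. This is at most $O(\sqrt m)$ for a matrix with $m$ nonzeros (Corollary~\ref{cor:time}).
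\end{itemize}

Section~\ref{sec:frame} sets up the framework. Section~\ref{sec:method} presents MPDC, the upper and lower bounds, and a comparison with SPDC and AdaSPDC. Section~\ref{sec:app} gives applications and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Primal-dual Framework and Coupling Profiles}
\label{sec:frame}
We rescale the variables so that all moduli equal one, which replaces $K_{ji}$ by $K_{ji}/\sqrt{\lambda_j\gamma_i}$. From now on $K$ is the rescaled matrix. Let $V$ be the set of all primal and dual blocks, and write
\[
w=(x,y),\qquad h(w)=\sum_{v\in V}h_v(w_v)=\sum_j g_j(x_j)+\sum_i f_i(y_i),\qquad Sw=(Ky,-K^Tx).
\]
We regard the space $H_v$ of block $v$ as a subspace of the space $H$ of $w$. The matrix $S$ is skew-symmetric, with blocks $S_{uv}:H_v\to H_u$. The saddle point $w^\star$ satisfies $-Sw^\star\in\partial h(w^\star)$, and the duality gap is
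\[
\Gap(w)=\max_{y'}L(x,y')-\min_{x'}L(x',y)=h(w)+h^*(-Sw).
\]

A \emph{profile} is a bipartite graph $(V,E)$ between primal and dual blocks, without isolated vertices, with weights $r_e>0$. Its \emph{instances} are all problems (\ref{eq:main}), with any block dimensions, such that $\|K_e\|_2\le r_e$ for $e\in E$ and all other blocks of $K$ vanish. For a block $v$ and an edge $e=uv$ put
\begin{equation}
R_v=\Big(\sum_{e\ni v}r_e^2\Big)^{1/2},\qquad R_e=\min\{R_u,R_v\}. \label{eq:R}
\end{equation}
We write $m=|E|$ and $\|r\|^2=\sum_e r_e^2$. Let $\alpha$ be the smallest possible maximum out-degree of an orientation of the graph. It is at most the arboricity.

An algorithm is given the profile, the functions $h_v$ and a point $w^0\in\operatorname{dom}h$. It learns $K$ only through \emph{products}: it names an edge $e$ and a vector, and receives $K_e$ or $K_e^T$ times that vector. It may be randomized and adaptive, and no span assumption is made. It is \emph{$\eps$-accurate} if its output $\hat w$ satisfies $\E\Gap(\hat w)\le\eps\Gap(w^0)$ on every instance.

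Let $M_e$ be the number of products on edge $e$. For prices $q_e>0$, let $\Cost_\eps(q)$ be the infimum, over $\eps$-accurate algorithms, of the worst-case value of $\E\sum_e q_eM_e$. We write $|q|=\sum_e q_e$ for the price of one pass through $K$.

Both of our bounds use the following notion, in which $t_+=\max\{t,0\}$.

\begin{definition}
Let $U\in(0,\infty)^E$. A vector of rates $N\in(0,\infty)^E$ is \emph{$U$-admissible} if
\begin{equation}
\sum_{e\ni v}r_e^2\Big(\frac1{N_e}-\frac1{U_e}\Big)_+^2\le1\qquad\text{for every }v\in V. \label{eq:adm}
\end{equation}
We denote by $W_U(q)$ the minimum of $\sum_e q_eN_e$ over $U$-admissible $N$, and by $W_U$ its value for unit prices.
\end{definition}
The admissible vectors form a closed convex set, and increasing a rate preserves admissibility.

\section{Multirate Primal-Dual Coordinate Descent}
\label{sec:method}
Fix an $R$-admissible vector $N$, with $R_e$ as in (\ref{eq:R}), and define the frequencies
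\[
\nu_v=4\max\{1,R_v\},\qquad \nu_e=4\max\{1,2N_e\}.
\]
We call an edge $e=uv$ \emph{solo} if $\nu_e<\min\{\nu_u,\nu_v\}$, and \emph{tied} otherwise.

Each block $v$ communicates through a set $\Ch_v$ of \emph{channels}. A channel $k\in\Ch_v$ has source $v(k)=v$, an operator $S_k:H_v\to H$, a frequency $\nu_k$ and a weight $c_k$.
\begin{itemize}
\item The main channel, which we also index by $v$, serves all tied edges at $v$. Its operator is the sum of $S_{uv}$ over these edges, its frequency is $\nu_v$, and its weight is $1/2$.
\item Each solo edge $e=uv$ has its own channel in $\Ch_v$. Its operator is $S_{uv}$, its frequency is $\nu_e$, and its weight is $8r_e^2/\nu_e^2$.
\end{itemize}

The method runs on a simulated continuous clock $t$. Channel $k$ stores the last value $s_k\in H_{v(k)}$ that it sent, and an exponential moving average $\bar s_k$. It shows the other blocks a convex combination $\hat s_k$ of the two:
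\begin{equation}
\frac{d}{dt}\bar s_k=s_k-\bar s_k,\qquad \hat s_k=\bar s_k+\frac{s_k-\bar s_k}{\nu_k}. \label{eq:avg}
\end{equation}
The state determines a vector $z\in H$ and a best response $\tilde w$,
\begin{align}
z&=-\sum_k S_k\hat s_k-\frac12\sum_k c_k(s_k-\bar s_k), \label{eq:z}\\
\tilde w_v&=\nabla h_v^*(z_v)=\arg\min_{w_v}\{h_v(w_v)-\ip{z_v}{w_v}\}. \label{eq:br}
\end{align}
An iteration evaluates only one block of these vectors; see Algorithm~\ref{alg}. For ERM, (\ref{eq:br}) is either a derivative of one loss or a scalar proximal step on the regularizer.

\begin{algorithm}[tb]
\caption{MPDC for Separable Saddle Point Problems}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $R$-admissible rates $N$, a point $w^0$ and a horizon $T$.
\STATE {\bfseries Initialize:} $s_k=\bar s_k=w^0_{v(k)}$ for every channel $k$.
\FOR{each tick $t\le T$ of a Poisson process of rate $\sum_v\nu_v$}
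\STATE Pick a block $v$ with probability proportional to $\nu_v$, and $X$ uniformly in $[0,1]$.
\STATE Compute $z_v$ and $\tilde w_v$ at time $t$ from Eq.~(\ref{eq:avg})--(\ref{eq:br}).
\STATE Fire every channel $k\in\Ch_v$ with $\nu_k\ge X\nu_v$, that is, set $s_k\leftarrow\tilde w_v$.
\ENDFOR
\STATE {\bfseries Output:} $\hat w=(\hat s_v(T))_{v\in V}$, read from the main channels.
\end{algorithmic}
\end{algorithm}

The order in which products are computed matters. Between two firings of channel $k$, both $s_k$ and $e^t(s_k-\bar s_k)$ are constant. Hence any partial sum of the terms of $z_u$ has the form $z'+e^{-t}z''$ and can be stored as two vectors. When $s_k$ changes by $\delta$, the single product $S_{uv}\delta$ updates both vectors. We call this a \emph{push}. The second sum in (\ref{eq:z}) is stored in the same way and needs no product.

Solo channels always push. A tied edge $uv$ is handled entirely by its endpoint $v$ of smaller frequency, with ties broken arbitrarily. When $v$ is picked, it \emph{pulls} the term $S_{vu}\hat s_u$ with one product, and afterwards pushes its own change to $u$ with another. When $u$ is picked, the edge is not touched.

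\emph{Remark}. Condition (\ref{eq:adm}) describes two ways to pay for an edge. It can run at the rate $R_e$ of its weaker endpoint, and then it contributes nothing to (\ref{eq:adm}). It can also run more slowly. Its stale values then create noise of order $(r_e/N_e)^2$, which is charged to \emph{both} endpoints.

The ingredients have known origins. The mean motion is a damped version of the best-response dynamics for zero-sum games \cite{hs}. The term $(s_k-\bar s_k)/\nu_k$ is a SAGA-type correction \cite{saga,bb}; see \cite{diak} for non-uniform rates in variational inequalities. The damping plays the role of the retraction in \cite{am}. Lazy evaluation through dual averaging is used in \cite{sdapd,clvr}, and exact simulation with Poisson clocks in \cite{even}. Charging an edge to its lighter endpoint comes from subgraph listing \cite{cn}.

\subsection{Convergence Analysis}
\begin{theorem}\label{th:upper}
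Let $N$ be $R$-admissible. On every instance of the profile, Algorithm~\ref{alg} satisfies
\[
\E\Gap(\hat w)\le 28\,e^{-T}\Gap(w^0),\qquad \E M_e\le 2+(8+16N_e)\,T\quad\text{for all }e\in E.
\]
Consequently, for all prices and all $\eps\in(0,1)$,
\[
\Cost_\eps(q)\le\big(16\,W_R(q)+8|q|\big)\log\frac{28}{\eps}+2|q|.
\]
\end{theorem}

The proof measures progress by the Bregman divergence of $h^*$ at $z$, whose gradient is $\tilde w-w^\star$. In expectation, the coupling moves $z$ in the direction $-S\tilde w$, whatever the frequencies are. Skew-symmetry therefore removes the coupling from the first-order term. Only the squared jumps remain, and the damping of each channel pays for its own. No global norm of $K$ enters.

\subsection{A Lower Bound for All Algorithms}
The lower bound replaces $R_e$ by a measure of how strongly the \emph{whole graph} joins the endpoints of $e$.

\begin{definition}
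Masses $\mu\in[0,\infty)^V$ give each edge $ab$ the capacity $r_{ab}\sqrt{\mu_a\mu_b}$. The \emph{return strength} $\rho_e$ of $e=uv$ is defined by letting $2/\rho_e$ be the least total mass $\sum_a\mu_a$ for which these capacities admit a unit flow from $u$ to $v$.
\end{definition}
We always have
\begin{equation}
r_e\le\rho_e\le R_e. \label{eq:sandwich}
\end{equation}
For the first inequality take $\mu_u=\mu_v=1/r_e$. For the second, the capacities at $v$ must add up to at least one, and their sum is at most $R_v(\mu_v\sum_{b\ne v}\mu_b)^{1/2}\le\frac12R_v\sum_a\mu_a$. The same holds at $u$.

\begin{theorem}\label{th:lower}
For every profile, all prices and all $\eps\in(0,1/4)$,
\[
\Cost_\eps(q)\ge\frac1{48}\big(W_\rho(q)-32|q|\big)\log\frac1{4\eps}-|q|.
\]
This holds even if all the functions $h_v$ are quadratic.
\end{theorem}

In the hard instance, the solution is described by a flow that is slowly absorbed. The flow leaves a block $v$, splits among the edges at $v$, returns to $v$ through the graph, and splits again. Each split applies hidden random rotations. To learn one branch of the solution, an algorithm must use the edges of that branch in the right order. It must therefore contain most random words over these edges as subsequences, and this forces (\ref{eq:adm}).

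We next show when the two bounds meet. Call a profile \emph{$\beta$-linked} if $\rho_e\ge\beta R_e$ for all $e$. The \emph{bordered} profile $r^+$ has one extra primal block and one extra dual block. Each is joined to every old block $v$ of the opposite side with weight $R_v$, and they are joined to each other with weight $\|r\|$.

\begin{theorem}\label{th:match}
On a $\beta$-linked profile, $\beta W_R(q)\le W_\rho(q)\le W_R(q)$ for all prices. Suppose moreover that $\eps\le1/16$, that all $N_e\ge1$, and that some $\eps$-accurate algorithm has $\E M_e\le N_e\log(1/\eps)$ for all edges and all instances. Then $163N/\beta$ is $R$-admissible. Furthermore:
\begin{enumerate}[(a)]
\item Every product profile $r_{ji}=a_jb_i$ is $\frac13$-linked.
\item For \emph{every} profile $r$, the profile $r^+$ is $\frac15$-linked. Bordering multiplies $W_R$ by a factor between $1$ and $10$.
\item A connected biregular graph with equal weights is $1/(4t_{\rm mix})$-linked, where $t_{\rm mix}$ is the mixing time of its lazy random walk.
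\item Every profile satisfies $W_R\le4\alpha W_\rho$.
\end{enumerate}
\end{theorem}

In cases (a) and (b), condition (\ref{eq:adm}) with $U=R$ thus describes all attainable rate vectors $N\ge1$, up to an absolute constant factor. By (c), the same is true on biregular expanders up to a logarithm. By (d), the total number of products is determined for all patterns of bounded arboricity, such as planar ones, with arbitrary weights. All these statements allow an additive error of $O(\log(1/\eps))$ passes.

\subsection{More Comparison with SPDC and AdaSPDC}
SPDC and AdaSPDC treat the case $d=1$, where the graph is a star. In the notation of \cite{adaspdc}, its weights are $r_i=\|A_i\|_2/\sqrt{n\lambda\gamma}$. Here $\rho_e=R_e=r_e$, and admissibility forces $N_i\ge r_i/2$. Let $\max_i r_i$ exceed an absolute constant. By Theorem~\ref{th:match}, a method that samples blocks uniformly then needs $\Omega(\max_i r_i\log(1/\eps))$ passes in the worst case, whatever its step sizes are. The dual step of serial AdaSPDC satisfies $\gamma\sigma_i=1/(2r_i)$, which is of the same order as our $1/\nu_i$ when $r_i\ge1$. What is missing there is that a block with a short step must also be visited more often.

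Accordingly, Theorem~1 of \cite{adaspdc} does not hold as stated, and we do not use it. For a direct check, take two scalar dual blocks and sample one per iteration. Let $A=(40,1)$, $g(x)=x^2/4$, $\phi_i^*(y)=y^2/2$, $x^0=0$ and $y^0=(1,0)$. With probability $1/2$ the second block is drawn first, and then $x^1=-8$. After one iteration the left side of the stated bound is at least $48$, and the right side is at most $41$.

\section{Applications}
\label{sec:app}
For unit prices, $W_R$ has a closed form up to a constant factor.

\begin{proposition}\label{prop:W}
Let $E_v$ be the set of edges at $v$, and put
\begin{equation}
W^\sharp=\sum_{v\in V}\ \min_{F\subseteq E_v}\Big\{\sum_{e\in E_v\setminus F}R_e+\Big(\sum_{e\in F}r_e^{2/3}\Big)^{3/2}\Big\}. \label{eq:sharp}
\end{equation}
Then $W_R\le W^\sharp\le4W_R$. Admissible rates with sum $O(W_R)$ can be found in time $O(m\log m)$. Moreover,
\begin{align}
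W_R&\le\sum_eR_e\le\sqrt{2\alpha m}\,\|r\|\le\sqrt2\,m^{3/4}\|r\|, \label{eq:arb}\\
W_R&\le\sqrt{2m}\,\Big(\sum_v\Big(\sum_{e\ni v}r_e\Big)^2\Big)^{1/2}. \label{eq:num}
\end{align}
\end{proposition}

\subsection{Sparse Empirical Risk Minimization}
Let all blocks be scalars and $r_e=|K_e|$. Then $m$ is the number of nonzeros, and $R_v$ is the norm of a row or a column. We charge unit time for arithmetic, elementary functions, random numbers and evaluations of $\nabla h_v^*$.

\begin{corollary}\label{cor:time}
For $\eps\le1/2$, MPDC is $\eps$-accurate in expected time $O(m\log m+(m+W_R)\log(1/\eps))$. With $N_e=R_e$, its expected time is
\[
O\Big(\big(m+\sqrt{\alpha m}\,\|K\|_F\big)\log\frac1\eps\Big)=O\Big(\big(m+m^{3/4}\|K\|_F\big)\log\frac1\eps\Big).
\]
For problem (\ref{eq:erm}), $\|K\|_F^2$ equals $\bar\kappa=\frac1n\sum_i\|a_i\|^2/(\lambda\gamma)$.
\end{corollary}

\begin{table}[t]
\caption{Running times for scalar blocks, omitting an additive $m$ and logarithmic factors. Here $\Delta$ is the largest number of nonzeros in a row or column, and $L_{\rm co}^2$ is the sum of the squared $\ell_1$ norms of all rows and columns. The second and third lines give those methods the benefit of both importance sampling and fully sparse updates. The bounds of \cite{cjst} are stated there for ball constraints and for regression.}
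\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
\hline
Method & Time\\
\hline
Batch primal-dual \cite{cp} & $m\|K\|_2$\\
Sampling of dual coordinates \cite{spdc,spdhg,sdapd,acw} & $\sum_{ji\in E}R_i$\\
Sampling of primal coordinates \cite{nuacdm,spdhg} & $\sum_{ji\in E}R_j$\\
Row-column variance reduction \cite{bb,cjst} & $\sqrt{\Delta m}\,\|K\|_F$\\
Entrywise variance reduction \cite{cjst} & $\sqrt m\,L_{\rm co}$\\
\hline
MPDC with $N_e=R_e$ & $\sum_{ji\in E}\min\{R_j,R_i\}\le\sqrt{2\alpha m}\,\|K\|_F$\\
MPDC with optimized rates & $W_R$\\
\hline
\end{tabular}
\end{table}

By (\ref{eq:arb}) and (\ref{eq:num}), $W_R$ is at most a constant times every earlier entry of Table~\ref{tab}. It can be polynomially smaller than all of them at once. Take an $n\times n$ matrix whose nonzeros have magnitude $r\ge1$ and fill the diagonal, $k$ rows and $k$ columns. This models data with a few common features and a few long samples. Every earlier entry is $\Omega(rkn^{3/2})$, while $\sum_eR_e=O(rnk^{3/2})$. The gain is $\sqrt{n/k}$. Methods that exploit the spectrum of $K$ or solve linear systems have bounds in other parameters, and we do not compare with them.

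Strong convexity can be dropped if the domains have finite diameters $D_x$ and $D_y$. Adding $\eps\|x-x^0\|^2/(2D_x^2)$ and the analogous dual term changes the gap by at most $\eps$. An expected absolute gap of $2\eps$ is then reached in time $O(m+m^{3/4}\|K\|_FD_xD_y/\eps)$ times $\log(2+\Gap(w^0)/\eps)$, where $K$ is now the unscaled matrix.

\subsection{Data Partitioned by Samples and Features}
For matrix blocks, Theorem~\ref{th:match}(a) and formula (\ref{eq:sharp}) give the optimal number of products for every product profile. We give two examples, assuming $\eps\le1/16$ and that all $R_e$ exceed an absolute constant.

For a full $d\times n$ grid of blocks of strength $r$, the optimal number is
\[
\Theta\big(nd\,r\sqrt{\min\{n,d\}}\,\log(1/\eps)\big).
\]
So in the block model, neither $\sqrt{\alpha m}$ nor the exponent $3/4$ in (\ref{eq:arb}) can be improved.

The second example shows that the complexity is not subadditive. Take $k$ primal blocks and $n\ge k^2$ dual blocks, all coupled with strength $r/k$. This needs $\Theta(nr\sqrt k\log(1/\eps))$ products. A single primal block coupled to the same dual blocks with strength $r$ needs $\Theta(nr\log(1/\eps))$. The two together form a product profile, and they need $\Theta(nrk\log(1/\eps))$. One strong feature block makes the weak ones $\sqrt k$ times more expensive, for every algorithm.

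\section{Conclusion \& Future Work}
\label{sec:con}
The cost of a coupling is not determined by its own strength. It is governed by the inequalities (\ref{eq:adm}), which are sufficient with the thresholds $R_e$ and necessary with the thresholds $\rho_e$. They lead to a faster method for sparse problems, and they identify the attainable rates on all linked profiles.

Two questions remain open. On profiles with $\rho_e\ll R_e$ our bounds need not match, and we do not know whether the rates $\rho_e$ can be attained there. Also, the hard instances have large block dimension, so Theorem~\ref{th:lower} is not a lower bound on running time for scalar matrices. Our results are theoretical, and MPDC has yet to be evaluated empirically.

\begin{thebibliography}{99}

\bibitem{acw}
Alacaoglu, A., Cevher, V., Wright, S.J.: On the complexity of a practical primal-dual coordinate method. arXiv:2201.07684 (2022)

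\bibitem{am}
Alacaoglu, A., Malitsky, Y.: Stochastic variance reduction for variational inequality methods. In: COLT (2022)

\bibitem{nuacdm}
Allen-Zhu, Z., Qu, Z., Richt\'arik, P., Yuan, Y.: Even faster accelerated coordinate descent using non-uniform sampling. In: ICML (2016)

\bibitem{aw}
Ammar, M.H., Wong, J.W.: The design of teletext broadcast cycles. Performance Evaluation 5(4) (1985)

\bibitem{bb}
Balamurugan, P., Bach, F.: Stochastic variance reduction methods for saddle-point problems. In: NIPS (2016)

\bibitem{cjst}
Carmon, Y., Jin, Y., Sidford, A., Tian, K.: Coordinate methods for matrix games. In: FOCS (2020), arXiv:2009.08447

\bibitem{spdhg}
Chambolle, A., Ehrhardt, M.J., Richt\'arik, P., Sch\"onlieb, C.B.: Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. SIAM Journal on Optimization 28(4) (2018)

\bibitem{cp}
Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. Journal of Mathematical Imaging and Vision 40(1), 120--145 (2011)

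\bibitem{cn}
Chiba, N., Nishizeki, T.: Arboricity and subgraph listing algorithms. SIAM Journal on Computing 14(1) (1985)

\bibitem{faceoff}
Csiba, D., Richt\'arik, P.: Coordinate descent face-off: primal or dual? arXiv:1605.08982 (2016)

\bibitem{saga}
Defazio, A., Bach, F., Lacoste-Julien, S.: SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. In: NIPS (2014)

\bibitem{dem}
Derezi\'nski, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)

\bibitem{diak}
Diakonikolas, J.: A block coordinate and variance-reduced method for generalized variational inequalities of Minty type. arXiv preprint (2024)

\bibitem{even}
Even, M., Berthier, R., Bach, F., Flammarion, N., Gaillard, P., Hendrikx, H., Massouli\'e, L., Taylor, A.: A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. In: NeurIPS (2021)

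\bibitem{hs}
Hofbauer, J., Sorin, S.: Best response dynamics for continuous zero-sum games. Discrete and Continuous Dynamical Systems B 6(1) (2006)

\bibitem{lanzhou}
Lan, G., Zhou, Y.: An optimal randomized incremental gradient method. Mathematical Programming 171 (2018)

\bibitem{multiblock}
Nguyen, N.T., Dorofeev, I., Podlipnova, I., Dorn, Y., Gasnikov, A.: Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656 (2026)

\bibitem{shamir}
Shamir, O.: A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874 (2026)

\bibitem{clvr}
Song, C., Lin, C.Y., Wright, S.J., Diakonikolas, J.: Coordinate linear variance reduction for generalized linear programming. In: NeurIPS (2022)

\bibitem{sdapd}
Tan, C., Qian, Y., Ma, S., Zhang, T.: Accelerated dual-averaging primal-dual method for composite convex minimization. Optimization Methods and Software 35(4) (2020)

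\bibitem{ws}
Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: NIPS (2016)

\bibitem{dscovr}
Xiao, L., Yu, A.W., Lin, Q., Chen, W.: DSCOVR: randomized primal-dual block coordinate algorithms for asynchronous distributed optimization. Journal of Machine Learning Research 20 (2019)

\bibitem{dspdhg}
Xiao, Y., Liu, H.: On the convergence of doubly stochastic primal-dual hybrid gradient method. arXiv:2605.17883 (2026)

\bibitem{dspdc}
Yu, A.W., Lin, Q., Yang, T.: Doubly stochastic primal-dual coordinate method for bilinear saddle-point problem. arXiv:1508.03390 (2015)

\bibitem{zhz}
Zhang, J., Hong, M., Zhang, S.: On lower iteration complexity bounds for the saddle point problems. arXiv:1912.07481 (2019)

\bibitem{spdc}
Zhang, Y., Xiao, L.: Stochastic primal-dual coordinate method for regularized empirical risk minimization. arXiv:1409.3257 (2014)

\bibitem{adaspdc}
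Zhu, Z., Storkey, A.J.: Adaptive stochastic primal-dual coordinate descent for separable saddle point problems. arXiv:1506.04093 (2015)

\end{thebibliography}

\section*{Appendix: Proofs}

\subsection*{A. The Upper Bound}
Put $z^\star=-Sw^\star$, so that $w^\star=\nabla h^*(z^\star)$, and define
\begin{align*}
B_v(s)&=h_v(s)-h_v(w_v^\star)-\ip{z_v^\star}{s-w_v^\star},\qquad B(w)=\sum_vB_v(w_v),\\
B^*(z)&=h^*(z)-h^*(z^\star)-\ip{w^\star}{z-z^\star}.
\end{align*}
The function $h$ is $1$-strongly convex, so $h^*$ is convex and $1$-smooth. With $\tilde w=\nabla h^*(z)$ this gives
\begin{equation}
\begin{gathered}
B_v(s)\ge\tfrac12\|s-w_v^\star\|^2,\qquad B^*(z)\ge\tfrac12\|\tilde w-w^\star\|^2,\\
B^*(z+z')\le B^*(z)+\ip{\tilde w-w^\star}{z'}+\tfrac12\|z'\|^2.
\end{gathered}\label{eq:smooth}
\end{equation}
Fenchel's equality and the skew-symmetry of $S$ give
\begin{equation}
\ip{\tilde w-w^\star}{z-z^\star}=B(\tilde w)+B^*(z),\qquad \Gap(w)=B(w)+B^*(-Sw). \label{eq:ident}
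\end{equation}
We also use the following functions of the state of Algorithm~\ref{alg}:
\begin{gather*}
\chi=\sum_kS_k(\hat s_k-\hat s_{v(k)}),\qquad \Gamma=\sum_kc_kB_{v(k)}(s_k),\\
\Phi=B^*(z)+\frac14\sum_kc_k\|s_k-w^\star_{v(k)}\|^2+\frac14\|\chi\|^2+\sum_k\frac{c_k}{\nu_k}B_{v(k)}(s_k).
\end{gather*}
Let $\Gen$ be the generator of the process. Thus $\Gen\Phi$ is the time derivative of $\Phi$ between ticks plus the expected sum of its jumps per unit time.

\begin{lemma}\label{lem:drift}
In every state, $\Gen\Phi\le-\Phi-\Gamma/4$.
\end{lemma}

\begin{proof}
We first record the properties of the parameters. A solo edge has $2N_e<R_e$, so
\[
\frac{8r_e^2}{\nu_e^2}\le\frac{r_e^2}{2}\cdot\frac1{(2N_e)^2}\le\frac{r_e^2}2\Big(\frac1{N_e}-\frac1{R_e}\Big)^2.
\]
By admissibility, the solo weights at any block sum to at most $1/2$. The operators $S_k$ with $k\in\Ch_v$ have ranges that are orthogonal to each other and to $H_v$. Any sum of them has squared norm at most $R_v^2\le c_v\nu_v^2/8$. Therefore
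\begin{equation}
\sum_{k\in\Ch_v}c_k\le1,\qquad \|S_k\|^2\le\frac{c_k\nu_k^2}8,\qquad \Big\|\sum_{k\in\Ch_v\setminus\{v\}}S_k\Big\|^2\le\frac{c_v\nu_v^2}8. \label{eq:param}
\end{equation}
Every channel has $4\le\nu_k\le\nu_{v(k)}$, so it fires at rate exactly $\nu_k$.

Put $\delta_k=\tilde w_{v(k)}-s_k$. Consider a tick at which a set $I\subseteq\Ch_v$ fires. It always contains the main channel. Let $\Sigma=\sum_{k\in I}c_k\|\delta_k\|^2$. The jumps of $z$ and $\chi$ are
\[
\Delta z=-\sum_{k\in I}\Big(\frac{S_k\delta_k}{\nu_k}+\frac{c_k}2\delta_k\Big),\qquad
\Delta\chi=\sum_{k\in I\setminus\{v\}}\frac{S_k\delta_k}{\nu_k}-\sum_{k\in\Ch_v\setminus\{v\}}\frac{S_k\delta_v}{\nu_v}.
\]
Orthogonality, (\ref{eq:param}) and the Cauchy--Schwarz inequality give $\|\Delta z\|^2\le\Sigma/8+\Sigma/4$ and $\|\Delta\chi\|^2\le\Sigma/4$. The second term of $\Phi$ jumps by exactly
\[
\sum_{k\in I}\frac{c_k}2\ip{\tilde w-w^\star}{\delta_k}-\frac\Sigma4.
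\]
We bound the jump of $B^*(z)$ by (\ref{eq:smooth}). The quadratic terms add up to at most $(\frac3{16}-\frac14+\frac1{16})\Sigma=0$, and the terms with $c_k\delta_k/2$ cancel. Hence
\begin{equation}
\Delta\Phi\le\frac12\ip{\chi}{\Delta\chi}+\sum_{k\in I}\frac1{\nu_k}\Big(-\ip{\tilde w-w^\star}{S_k\delta_k}+c_k\big(B_v(\tilde w_v)-B_v(s_k)\big)\Big). \label{eq:jump}
\end{equation}

Between ticks, (\ref{eq:avg}) and (\ref{eq:z}) give $\frac d{dt}\hat s_k=s_k-\hat s_k$ and $\frac d{dt}z=-z-\sum_kS_ks_k$. Since $\hat s_k$ jumps by $\delta_k/\nu_k$ at rate $\nu_k$, we have $\Gen\hat s_k=\tilde w_{v(k)}-\hat s_k$, and so $\Gen\chi=-\chi$. Also $\sum_kS_k(s_k+\delta_k)=S\tilde w$. Adding the drift to the rate-weighted sum of (\ref{eq:jump}), we obtain
\[
\Gen\Phi\le-\ip{\tilde w-w^\star}{z+S\tilde w}-\tfrac12\|\chi\|^2+B(\tilde w)-\Gamma.
\]
Now $z+S\tilde w=(z-z^\star)+S(\tilde w-w^\star)$. Skew-symmetry and (\ref{eq:ident}) therefore give
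\[
\Gen\Phi\le-B^*(z)-\tfrac12\|\chi\|^2-\Gamma.
\]
Finally, (\ref{eq:smooth}) and $\nu_k\ge4$ give
\begin{equation}
\Phi\le B^*(z)+\tfrac14\|\chi\|^2+\tfrac34\Gamma, \label{eq:phiup}
\end{equation}
and the lemma follows. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:upper}]
Write $G_0=\Gap(w^0)$. At time zero, $z=-Sw^0$, $\chi=0$ and $\Gamma\le B(w^0)$. So $\Phi(0)\le G_0$ by (\ref{eq:phiup}) and (\ref{eq:ident}).

The map $\nabla h^*$ is Lipschitz and $B(\tilde w)\le\|z-z^\star\|^2$. Hence after $J$ ticks all quantities above are at most $C^{J+1}$, for some $C$ that depends on the instance and the rates. Since $J$ is Poisson, they are integrable. Dynkin's formula for $e^t\Phi$ and Lemma~\ref{lem:drift} give
\begin{equation}
e^T\,\E\Phi(T)+\frac14\int_0^Te^t\,\E\Gamma(t)\,dt\le G_0. \label{eq:dynkin}
\end{equation}
Let $\bar\Gamma=\sum_kc_kB_{v(k)}(\bar s_k(T))$. We have $\bar s_k(T)=e^{-T}w^0_{v(k)}+\int_0^Te^{t-T}s_k(t)\,dt$. Jensen's inequality and (\ref{eq:dynkin}) then give $\E\bar\Gamma\le5e^{-T}G_0$.

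We now bound both parts of $\Gap(\hat w)$, with all quantities taken at time $T$. By convexity and $c_v=1/2$,
\[
B(\hat w)\le\sum_v\Big(B_v(\bar s_v)+\frac{B_v(s_v)}{\nu_v}\Big)\le2\bar\Gamma+2\sum_k\frac{c_k}{\nu_k}B_{v(k)}(s_k).
\]
Next, $-S\hat w=z+z'$ with $z'=\chi+\frac12\sum_kc_k(s_k-\bar s_k)$. By (\ref{eq:smooth}) and (\ref{eq:param}),
\begin{align*}
B^*(-S\hat w)&\le2B^*(z)+\|z'\|^2\le2B^*(z)+2\|\chi\|^2+\frac12\sum_kc_k\|s_k-\bar s_k\|^2\\
&\le2B^*(z)+2\|\chi\|^2+\sum_kc_k\|s_k-w^\star_{v(k)}\|^2+2\bar\Gamma.
\end{align*}
Thus $\Gap(\hat w)\le8\Phi(T)+4\bar\Gamma$, whose expectation is at most $28e^{-T}G_0$.

It remains to count products. Initialization takes at most two per edge. A solo edge takes one per firing of each of its two channels. A tied edge $uv$ takes two per tick of its slower endpoint, whose rate is $\min\{\nu_u,\nu_v\}\le\nu_e$. In both cases $\E M_e\le2+2\nu_eT\le2+(8+16N_e)T$. Taking $T=\log(28/\eps)$ gives the bound on the cost. \qed
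\end{proof}

\subsection*{B. The Lower Bound}
We need three lemmas. The first is a version, for subsequences, of the square-root rule in broadcast scheduling \cite{aw}.

\begin{lemma}\label{lem:word}
Fix a finite word in which each letter $e$ occurs $M_e$ times. Let $e_1,e_2,\dots$ be independent letters with law $p$, and let $\ell$ be the least $k$ such that $e_1\cdots e_k$ is not a subsequence of the word. Then, for all $q_e>0$,
\[
\E\ell\le\frac2{\sum_ep_e/(M_e+1)}\le\frac{2\sum_eq_e(M_e+1)}{\big(\sum_e\sqrt{p_eq_e}\big)^2},
\]
where the sums run over any set of letters that contains the support of $p$.
\end{lemma}

\begin{proof}
Let the word have length $M$. For $0\le i\le M$, let $G_i$ be the value of $\E\ell$ for the word with its first $i$ letters removed, and put $G_{M+1}=0$. The sequence $G_i$ is nonincreasing. Let $n_e(i)$ be the first position after $i$ that holds $e$, or $M+1$ if there is none. Greedy matching decides the subsequence relation, so $G_i=1+\sum_ep_eG_{n_e(i)}$. Equivalently,
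\[
\sum_ep_e\,(G_i-G_{n_e(i)})=1\qquad(0\le i\le M).
\]
Multiply by $G_i-G_{i+1}$ and sum over $i$. The right side becomes $G_0$. For fixed $e$, the range of $i$ splits into $M_e+1$ intervals $[a,b)$ on which $n_e(i)=b$. On each of them,
\[
\sum_{i=a}^{b-1}(G_i-G_{i+1})(G_i-G_b)\ge\frac12\sum_{i=a}^{b-1}\big((G_i-G_b)^2-(G_{i+1}-G_b)^2\big)=\frac12(G_a-G_b)^2.
\]
The numbers $G_a-G_b$ add up to $G_0$. Hence $G_0\ge\sum_ep_eG_0^2/(2(M_e+1))$, which is the first inequality. The second is the Cauchy--Schwarz inequality. \qed
\end{proof}

The second lemma says that a chain of random rotations can only be followed in order. Hiding directions by random rotations is a standard device \cite{ws,dem,shamir}.

\begin{lemma}\label{lem:chain}
Let $Q_1,\dots,Q_k$ be independent Haar orthogonal $D\times D$ matrices, let $\xi_0$ be a fixed unit vector, and put $\xi_j=Q_j\xi_{j-1}$. An algorithm makes at most $M$ adaptive queries, where $1\le M<D$. Each query names an index $j$ and a vector, and returns its product with $Q_j$ or $Q_j^T$. The algorithm then outputs a vector, and $\Pi$ denotes the orthogonal projector on its span. If $\mathcal E$ is the event that $1,2,\dots,k$ is not a subsequence of the named indices, then
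\[
\E\big[\mathbf 1_{\mathcal E}\|\Pi\xi_k\|^2\big]\le\frac{kM}{D-M}.
\]
\end{lemma}

\begin{proof}
Fix the random seed. After the output, append queries with indices $1,\dots,k$ and the zero vector. Put $i_0=0$, and let $i_j$ be the first query after $i_{j-1}$ that names $j$.

Let $Y_j$ be the subspace on which $Q_j$ is known after query $i_{j-1}$. It is spanned by the inputs to $Q_j$ and the outputs of $Q_j^T$ up to that time. In particular $Y_1=\{0\}$. Let $Y_{k+1}$ be the range of $\Pi$ if the output precedes query $i_k$, and $\{0\}$ otherwise. The first case occurs exactly on $\mathcal E$. All these spaces have dimension at most $M$. Write $P_j$ for the projector on $Y_j$.

Condition on the history just before query $i_j$ and on all matrices other than $Q_j$. This determines $\xi_{j-1}$, $Y_j$ and $Y_{j+1}$. No query strictly between $i_{j-1}$ and $i_j$ names $j$. So the matrices $Q_j$ that produce this history are exactly those with the observed action on $Y_j$, and $Q_j$ is uniform among them.

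It follows that $\xi_j$ is the known vector $Q_jP_j\xi_{j-1}$ plus a centered random vector. The latter is uniform on a sphere of radius at most one, in a subspace of dimension at least $D-M$. Therefore
\[
\E\|P_{j+1}\xi_j\|^2\le\E\|P_j\xi_{j-1}\|^2+\frac M{D-M}.
\]
Summing over $j$ proves the lemma. \qed
\end{proof}

The third lemma turns flows into instances. A \emph{network} has finitely many nodes. Each node $a$ is located at a block, and has a mass $\mu_a>0$ and an external inflow $I_a\ge0$. Arcs $a\to b$ join nodes located at adjacent blocks and carry currents $J_{ab}\ge0$. Two nodes are joined by at most one arc. The \emph{label} of an arc is the corresponding edge of the profile. Node $a$ \emph{keeps} the amount
\[
F_a=I_a+\sum_bJ_{ba}-\sum_bJ_{ab}.
\]
We call the network \emph{valid} if
\begin{enumerate}[(i)]
\item $F_a\ge\mu_a$ for every node,
\item $J_{ab}\le\frac12r_e\sqrt{\mu_a\mu_b}$ for every arc with label $e$, and
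\item no node meets more than two arcs with the same label.
\end{enumerate}

\begin{lemma}\label{lem:net}
Take a valid network, unit vectors $\xi_a\in\R^D$, and orthogonal matrices $Q_{ab}$ with $\xi_b=Q_{ab}\xi_a$ on every arc. Give each node a variable $w_a\in\R^D$, belonging to the block where it is located. Let
\[
h(w)=\sum_a\Big(\frac{F_a}{2\mu_a}\|w_a\|^2-\frac{I_a}{\sqrt{\mu_a}}\ip{\xi_a}{w_a}\Big),\qquad
S_{ab}=-S_{ba}^T=\frac{J_{ab}}{\sqrt{\mu_a\mu_b}}\,Q_{ab}^T
\]
for the arcs $a\to b$, with no other couplings. This is an instance of the profile. Its solution is $w_a^\star=\sqrt{\mu_a}\,\xi_a$, and
\[
\Gap(0)=\sum_a\frac{I_a^2}{2F_a},\qquad \Gap(w)\ge\frac12\sum_aF_a\big(1-\|\Pi_a\xi_a\|^2\big),
\]
where $\Pi_a$ projects on the span of $w_a$.
\end{lemma}

\begin{proof}
By (i), $h$ is $1$-strongly convex. A block without nodes may be given one uncoupled coordinate. By (ii) and (iii), $K_e$ is a block matrix with at most two nonzero blocks in each block row and column, each of norm at most $r_e/2$. So $\|K_e\|_2\le r_e$.

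Component $a$ of $\nabla h(w^\star)+Sw^\star$ is
\[
\Big(F_a-I_a+\sum_bJ_{ab}-\sum_bJ_{ba}\Big)\frac{\xi_a}{\sqrt{\mu_a}}=0,
\]
so $w^\star$ is the solution. Next, $\Gap(0)=h^*(0)$ has the stated value. Finally, (\ref{eq:ident}) gives $\Gap(w)\ge B(w)=\sum_a\frac{F_a}{2\mu_a}\|w_a-w_a^\star\|^2$, and $\|w_a-w_a^\star\|^2\ge\mu_a(1-\|\Pi_a\xi_a\|^2)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:lower}]
Fix an $\eps$-accurate algorithm whose worst-case expected cost is $C<\infty$.

\smallskip\noindent\emph{Step 1: a distribution on the edges at each block.}
Fix $v$. Let $W_v$ be the minimum of $\sum_{e\ni v}q_e/\tau_e$ subject to
\[
0<\tau_e\le\frac1{16},\qquad\sum_{e\ni v}r_e^2\zeta_e^2\le1,\qquad\text{where }\zeta_e=\Big(\tau_e-\frac1{\rho_e}\Big)_+,
\]
and let $\tau$ be a minimizer. Giving each edge the larger of the values $1/\tau_e$ from its two endpoints yields a $\rho$-admissible vector. Hence $\sum_vW_v\ge W_\rho(q)$.

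The problem is convex, differentiable and strictly feasible. By the Karush--Kuhn--Tucker conditions there is $Z\ge0$ with $q_e/\tau_e^2\ge Zr_e^2\zeta_e$ for all $e\ni v$, with equality when $\tau_e<1/16$. If $Z>0$, then also $\sum_er_e^2\zeta_e^2=1$. Put
\[
\widetilde W_v=Z\sum_{e\ni v}r_e^2\zeta_e\tau_e\ \ge\ W_v-16\sum_{e\ni v}q_e,\qquad
\widetilde W=\sum_v\widetilde W_v\ \ge\ W_\rho(q)-32|q|.
\]
We may assume $\widetilde W>0$, and we discard the blocks with $Z=0$. For each remaining block define
\[
\pi_v=\frac{\widetilde W_v}{\widetilde W},\qquad \sigma=\Big(\sum_{e\ni v}r_e^2\zeta_e\Big)^{-1},\qquad p_e=\sigma r_e^2\zeta_e,\qquad\theta=\sum_{e\ni v}p_e\tau_e.
\]
Then $p$ is a probability vector, and $\sigma=\sum_ep_e\zeta_e\le\theta\le1/16$. Moreover $\theta=\sigma\widetilde W_v/Z$ and $\sqrt{p_eq_e}\ge\sqrt{\sigma Z}\,r_e^2\zeta_e\tau_e$. Therefore
\begin{equation}
\Big(\sum_{e\ni v}\sqrt{p_eq_e}\Big)^2\ge\theta\,\widetilde W_v. \label{eq:kkt}
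\end{equation}
If $p_e>0$, then $\tau_e=\zeta_e+1/\rho_e$. For these edges put $\eta_e=1-2\sigma-4\tau_e\ge5/8$. Since $\log(1/\eta)\le2(1-\eta)$ on $[1/2,1]$,
\begin{equation}
\sum_ep_e\log(1/\eta_e)\le4\sigma+8\theta\le12\theta. \label{eq:loss}
\end{equation}

\smallskip\noindent\emph{Step 2: one stage of the network.}
A stage for $v$ starts with an entry node located at $v$, which receives one unit of flow. This node has mass $2\sigma$ and keeps $2\sigma$.

For each $e=uv$ with $p_e>0$ we attach a branch. Take masses $\mu^e$ of total $2/\rho_e$ and an acyclic unit flow $J^e$ from $u$ to $v$, as in the definition of $\rho_e$. Make a fresh copy of every block $a$ that this flow visits, with mass $2p_e\mu_a^e$, and copy the arcs of the flow. Give the copy of $u$ the additional mass $2p_e\zeta_e$. The total mass of the branch is at most $4p_e/\rho_e+2p_e\zeta_e\le4p_e\tau_e$.

Join the entry node to the copy of $u$ by a \emph{secret} arc with current $(1-2\sigma)p_e$. This arc satisfies (ii), because $\sqrt{2\sigma\cdot2p_e\zeta_e}=2p_e/r_e$.

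Now process the nodes of the branch in topological order. Each node keeps its mass, or all it receives if that is less. It forwards the rest, putting at most $p_eJ^e_{ab}$ on each outgoing arc. This is possible by conservation of $J^e$, and these arcs satisfy (ii). The nodes keep at most $4p_e\tau_e$ in total, so at least $p_e\eta_e>0$ is left over at the copy of $v$. That copy passes on exactly $p_e\eta_e$ and keeps any surplus.

A node that received less than its mass forwards nothing. We delete it with its arcs, and its predecessors keep what they sent to it. The copies of $u$ and $v$ are not deleted, since flow passes through them. All remaining nodes satisfy (i).

\smallskip\noindent\emph{Step 3: the instance.}
Fix a depth $L$. For a word $\omega=e_1\cdots e_k$ over the support of $p$, put
\[
\varphi_\omega=\pi_v\prod_{i=1}^kp_{e_i}\eta_{e_i}.
\]
For each word $\omega$ of length less than $L$, take a stage with all masses and currents multiplied by $\varphi_\omega$. We give its branch for $e$ the name $\omega e$.

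The copy of $v$ in branch $\omega e$ passes on $\varphi_{\omega e}$. We identify it with the entry node of stage $\omega e$ and add the two masses. At depth $L$ it keeps all it receives instead. The entry node of the first stage is the root. It has external inflow $2\pi_v$ and keeps the extra $\pi_v$. No other node has external inflow.

Conditions (i) and (ii) are preserved. A node meets at most one secret arc and one other arc of each label, so (iii) holds. We take the disjoint union of these networks over $v$.

The secret arc into branch $\omega$ gets an independent Haar matrix $Q_\omega$, and every other arc gets the identity. The roots get a fixed unit vector. All nodes of branch $\omega e$ get the vector $\xi_{\omega e}=Q_{\omega e}\xi_\omega$. Lemma~\ref{lem:net} now gives a random instance, which we start at $w^0=0$. It has $\Gap(0)\le\sum_v2\pi_v=2$. The function $h$ does not depend on the matrices $Q_\omega$.

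\smallskip\noindent\emph{Step 4: what the algorithm can learn.}
Call $\omega$ \emph{reached} if it is a subsequence of the list of edges on which the algorithm computes products. Fix $\omega=e_1\cdots e_k$ and a node $a$ of its branch. Condition on all matrices except the $k$ that belong to the nonempty prefixes of $\omega$.

A product on edge $e$ can be simulated by one query to each of these matrices whose arc has label $e$. These queries do not depend on each other, so we may list them by decreasing depth. Then $1,\dots,k$ can be a subsequence of the queried depths only if $\omega$ is reached.

By Markov's inequality, the algorithm makes more than $\sqrt D$ products with probability at most $C/(\sqrt D\min_eq_e)$. Apply Lemma~\ref{lem:chain} to the algorithm stopped at that point. It gives
\[
\E\big[\mathbf 1\{\omega\text{ not reached}\}\,\|\Pi_a\xi_\omega\|^2\big]=o(1)\qquad\text{as }D\to\infty,
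\]
where $\Pi_a$ projects on the span of $\hat w_a$.

Extensions of an unreached word are unreached. The nodes of branch $\omega$ and of its extensions together keep the whole current of the secret arc into $\omega$, which is at least $\varphi_\omega$. So Lemma~\ref{lem:net} gives
\begin{equation}
2\eps\ge\E\Gap(\hat w)\ge\frac12\,\E\sum_v\ \sum_{\omega\text{ minimal unreached}}\varphi_\omega-o(1), \label{eq:gaplow}
\end{equation}
where the inner sum is over words of length at most $L$ in the network of $v$.

\smallskip\noindent\emph{Step 5: counting.}
Fix $v$, and draw $e_1,e_2,\dots$ from $p$, independently of everything else. Let $\ell$ be the length of the shortest unreached prefix. The expected inner sum in (\ref{eq:gaplow}) equals
\[
\pi_v\,\E\Big[\mathbf 1\{\ell\le L\}\prod_{i\le\ell}\eta_{e_i}\Big].
\]
Given the algorithm's list, $\ell$ is a bounded stopping time. Jensen's inequality, Wald's identity and (\ref{eq:loss}) show that this is at least
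\[
\pi_v\big(\exp(-12\theta\,\E\ell)-\E\ell/L\big).
\]
Here $\E\ell\le1+C/\min_eq_e$, a bound that depends on neither $D$ nor $L$.

Put $C_v=\E\sum_{e\ni v}q_e(M_e+1)$, so that $\sum_vC_v\le2(C+|q|)$. Lemma~\ref{lem:word} and (\ref{eq:kkt}) give $\theta\,\E\ell\le2C_v/\widetilde W_v$. By Jensen's inequality again,
\[
\sum_v\pi_v\exp\Big(-\frac{24\,C_v}{\widetilde W_v}\Big)\ge\exp\Big(-\frac{48\,(C+|q|)}{\widetilde W}\Big).
\]
We insert this in (\ref{eq:gaplow}), let $D\to\infty$, and then let $L\to\infty$. The result is $4\eps\ge\exp(-48(C+|q|)/\widetilde W)$. Since $\widetilde W\ge W_\rho(q)-32|q|$, the theorem follows. \qed
\end{proof}

\subsection*{C. Matching the Bounds, and Running Times}
Let $U$ be $\rho$ or $R$. By (\ref{eq:sandwich}), every $U$-admissible vector has $1/N_e\le1/U_e+1/r_e\le2/r_e$. Together with $R_v\le\sum_{e\ni v}r_e$, this gives
\begin{equation}
\sum_er_e\le2W_U,\qquad\sum_vR_v\le4W_U. \label{eq:trivial}
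\end{equation}

\begin{proof}[of Theorem~\ref{th:match}]
Since $\rho_e\le R_e$, every $R$-admissible vector is $\rho$-admissible. On a $\beta$-linked profile, $\beta\le1$ and $\beta/N_e-1/R_e\le\beta(1/N_e-1/\rho_e)$. So $N/\beta$ is $R$-admissible whenever $N$ is $\rho$-admissible. This proves the first claim.

For the second claim, note that $\log\frac1{4\eps}\ge\max\{\frac12\log\frac1\eps,\log4\}$. Theorem~\ref{th:lower} gives
\[
W_\rho(q)\le32|q|+96\sum_eq_eN_e+35|q|\le163\sum_eq_eN_e
\]
for all positive prices. The $\rho$-admissible set is closed, convex and closed upwards. By the separation theorem it contains $163N$, and so $163N/\beta$ is $R$-admissible.

For (a)--(c) we use two observations. First, flows can be superposed by adding their masses, because $\sqrt{\mu_a\mu_b}+\sqrt{\mu_a'\mu_b'}\le\sqrt{(\mu_a+\mu_a')(\mu_b+\mu_b')}$. Second, let $J\ge0$ be a measure on ordered pairs of adjacent blocks, with marginals $J'$ and $J''$, such that
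\begin{equation}
J_{ab}\le\vartheta\,r_{ab}\sqrt{J'_aJ''_b}. \label{eq:link}
\end{equation}
Then the masses $\vartheta(J'+J'')$ admit a flow that moves $J'$ to $J''$.

(a) Here $R_j=a_j\|b\|$ and $R_i=b_i\|a\|$. To join $i$ to $j$, first move the unit at $i$ to the distribution $(a_{j'}^2/\|a\|^2)_{j'}$. Then move it to $(b_{i'}^2/\|b\|^2)_{i'}$, and then to $j$. Each move uses the product of its marginals. Condition (\ref{eq:link}) holds with $\vartheta$ equal to $1/R_i$, $1/(\|a\|\|b\|)$ and $1/R_j$ in turn. Each value is at most $1/R_e$, so the total mass is at most $6/R_e$.

(b) In $r^+$, an old block has $R_v^+=\sqrt2R_v$, and each new block has $R^+_v=\sqrt2\|r\|$. A new edge therefore has $\rho_e^+\ge r_e^+\ge R_e^+/\sqrt2$. The endpoints of an old edge are joined through the two new blocks by a path of three edges, each of weight at least $R_e$. Hence $\rho_e^+\ge R_e/3\ge R_e^+/5$.

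The restriction of an $R^+$-admissible vector to the old edges is $R$-admissible, so bordering does not decrease $W_R$. Conversely, take an optimal $N$ for $r$. Use $\sqrt2N_e$ on old edges and $R_e^+$ on new ones. This vector is $R^+$-admissible. By (\ref{eq:trivial}), its sum is at most $\sqrt2(W_R+\sum_vR_v+\|r\|)\le7\sqrt2\,W_R\le10\,W_R$.

(c) All edges have $R_e=R_{\min}:=\min_vR_v$. The lazy walk $P$ moves from $a$ to a neighbour $b$ with probability $r_{ab}^2/(2R_a^2)$. For a measure $\psi\ge0$ put $J_{ab}=\psi_ar_{ab}^2/(2R_a^2)$. Then $J'_a=\psi_a/2$ and $J''_b\ge J_{ab}$, so (\ref{eq:link}) holds with $\vartheta=1/R_{\min}$. Treating positive and negative parts separately, we can move any signed measure $\psi$ to $\psi P$ with mass at most $2\|\psi\|_1/R_{\min}$.

Apply this to $\psi_i=(\mathbf 1_u-\mathbf 1_v)P^i$ for all $i\ge0$. The norm $\|\psi_i\|_1$ starts at $2$, never increases, and is at least halved every $t_{\rm mix}$ steps. The sum of these flows is thus a unit flow from $u$ to $v$, with mass at most $8t_{\rm mix}/R_{\min}$.

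(d) The vector $N_e=R_e$ is $R$-admissible. Take an orientation with out-degrees at most $\alpha$, and bound each $R_e$ by the value $R_v$ at the tail of $e$. This gives $W_R\le\alpha\sum_vR_v\le4\alpha W_\rho$, by (\ref{eq:trivial}). \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:W}]
Fix $v$ and $F\subseteq E_v$. Put $N_e=R_e$ outside $F$, and $N_e=r_e^{2/3}(\sum_{e'\in F}r_{e'}^{2/3})^{1/2}$ on $F$. These rates satisfy (\ref{eq:adm}) at $v$, and their sum is the expression in braces in (\ref{eq:sharp}). Giving each edge the larger of the rates from its two endpoints shows $W_R\le W^\sharp$.

Conversely, let $N$ be $R$-admissible and take $F=\{e\in E_v:2N_e<R_e\}$. Then $\sum_{e\in F}r_e^2/(2N_e)^2\le1$. H\"older's inequality gives $(\sum_{e\in F}r_e^{2/3})^{3/2}\le\sum_{e\in F}2N_e$. So the expression in braces is at most $2\sum_{e\ni v}N_e$, and $W^\sharp\le4W_R$.

To find a good set $F$, relax its indicator to $[0,1]^{E_v}$. For a fixed value of the inner sum in (\ref{eq:sharp}), this is a fractional knapsack problem. So some optimum is a prefix in decreasing order of $R_e/r_e^{2/3}$, with at most one fractional entry. Rounding that entry to the nearest integer loses a factor of at most $2^{3/2}$. It therefore suffices to sort the edges at each block and try all prefixes.

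For (\ref{eq:arb}), take an orientation with out-degrees $d_v^+\le\alpha$. Since $\sum_vd_v^+=m$ and $\sum_vR_v^2=2\|r\|^2$,
\[
W_R\le\sum_eR_e\le\sum_vd_v^+R_v\le\sqrt{\alpha m}\cdot\sqrt2\,\|r\|.
\]
To bound $\alpha$, direct every edge to an endpoint of larger or equal degree. A block of out-degree $k$ then has $k$ neighbours of degree at least $k$, all on one side of the graph. So $k^2\le m$, and $\alpha\le\sqrt m$.

For (\ref{eq:num}), take $F=E_v$ at every block. H\"older's inequality gives $(\sum_{e\ni v}r_e^{2/3})^{3/2}\le|E_v|^{1/2}\sum_{e\ni v}r_e$. Sum over $v$, and use the Cauchy--Schwarz inequality with $\sum_v|E_v|=2m$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:time}]
After linear preprocessing, the alias method samples a block in constant time. We sort the solo channels of each block by frequency, so that those that fire form a prefix. An iteration then takes constant time, plus constant time per product.

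The expected number of iterations is $T\sum_v\nu_v$, which is $O((m+W_R)T)$ by (\ref{eq:trivial}). Theorem~\ref{th:upper} and Proposition~\ref{prop:W} bound the number of products. For $N_e=R_e$ there are no solo edges, so no sorting is needed, and (\ref{eq:arb}) applies with $\|r\|=\|K\|_F$.

In problem (\ref{eq:erm}) the moduli are $\lambda$ and $\gamma/n$. The rescaled matrix is therefore $[a_1,\dots,a_n]/\sqrt{n\lambda\gamma}$, and its squared Frobenius norm is $\bar\kappa$. \qed
\end{proof}

\end{document}
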